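\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Critical values of Gaussian random waves]
{Critical values of Gaussian random waves and Euler characteristics of Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

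\begin{abstract}
We consider a centered Gaussian solution of the Helmholtz equation on $\R^d$, not necessarily isotropic, whose gradient and Hessian are jointly nondegenerate. We prove that the expected number density of critical points of index $m$ is an entire function of the height plus an integer multiple of the density of local minima. Up to sign, the integer is the Euler characteristic of the Grassmannian of $m$-planes in $\R^d$. Hence the density is entire when $d$ is even and $m$ is odd, and otherwise has exactly $d(d+3)/2-2$ continuous derivatives at level zero. For isotropic fields, we give a finite formula for these densities in every dimension, and we find the exact range of absolute convergence of the inverse Weierstrass formula of Kuriki, Matsubara and Iso.
\end{abstract}

\maketitle

\section{Introduction}

Let $X(x)$, $x\in\R^d$, be a smooth centered Gaussian random field. Write $f_{m,d}(\nu)$ for the expected number density of its critical points of height $\nu$ at which the Hessian has $m$ negative eigenvalues, and put
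\[
 F_d(\nu;z)=\sum_{m=0}^d f_{m,d}(\nu)z^m .
\]
For an isotropic field of unit variance, $F_d$ depends, up to a constant factor, on one parameter $\sigma\in[-1/d,1/2)$. The boundary value $\sigma=-1/d$ belongs to the \emph{monochromatic} field, which solves the Helmholtz equation $\Delta X=-\lambda X$ with $\lambda>0$.

Kuriki, Matsubara and Iso \cite{KMI} computed $F_d$ at $\sigma=0$ as a pfaffian, and reached $-1/d<\sigma<0$ by inverting a Weierstrass transform. In the interior of the parameter space the densities are entire functions of $\nu$. At the boundary, \cite{KMI} gives a limiting expression and evaluates it for $d\le2$. For $d=2$ the result is
\begin{equation}\label{d2}
 F_2(\nu;z)\propto e^{-\nu^2/2}\Bigl[(e^{-\nu^2}+\nu^2-1)\bigl(\1\{\nu<0\}+z^2\1\{\nu>0\}\bigr)+ze^{-\nu^2}\Bigr].
\end{equation}
The densities of minima and maxima must be singular at $\nu=0$, because a solution of the Helmholtz equation has no positive minima and no negative maxima. The density of saddles in \eqref{d2} has no singularity, and it can be deconvolved further. This suggests a question. \emph{What stops the inversion at the boundary, and for which indices does it stop?}

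In this paper we show that the obstruction is one singularity, shared by all indices with integer multiplicities. For every monochromatic field whose gradient and Hessian are jointly nondegenerate, isotropic or not,
\begin{equation}\label{headline}
 f_{m,d}(\nu)=(-1)^{\lfloor m/2\rfloor}\chi\bigl(\mathrm{Gr}_m(\R^d)\bigr)\,f_{0,d}(\nu)+(\text{an entire function of }\nu),
\end{equation}
where $\chi(\mathrm{Gr}_m(\R^d))$ is the Euler characteristic of the real Grassmannian (Theorem \ref{thm:main}). It vanishes exactly when $d$ is even and $m$ is odd. It follows that $F_d(\cdot;z)$ is smooth only for $z=-1$ and, if $d\ge2$, for $z=1$. These are the two values at which \cite{KMI} found simple forms. Theorem \ref{thm:main} also covers nondegenerate second-order equations of other signatures, where the singularity can be logarithmic.

The parity effect persists away from the boundary. Suppose that the regression of $-X$ on the gradient and Hessian has a positive definite coefficient matrix for the Hessian, as is true of all isotropic fields. Then the Fourier transform of $f_{m,d}$ has modulus $e^{-(v+o(1))k^2/2}$, where $v$ is the residual variance of this regression, unless $d$ is even and $m$ is odd. In that case $v$ is the strictly larger residual variance obtained by restricting the Hessian to the best hyperplane (Theorem \ref{thm:fourier}).

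For isotropic fields we obtain more. Theorem \ref{thm:formula} is a finite formula for the monochromatic densities in every dimension, which for $d\le4$ needs only elementary functions and the error function. Theorem \ref{thm:range} shows that the integral of \cite{KMI} is valid at $\sigma=-1/d$ itself. For a single index it converges absolutely beyond the boundary only when $d$ is even and $m$ is odd, and it then stays positive for all $\sigma>-1/(d-1)$.

Cheng and Schwartzman \cite{CS} treated the isotropic monochromatic field by a $d$-fold integral, which they evaluated for $d=2$; see \cite{CMW} for spherical harmonics on the two-sphere. For maxima with $d=3$, the density can be read off from \cite{BBKS}. Explicit formulas at $\sigma=0$ for $d\le4$ are in \cite{AD}, and peaks of anisotropic fields on surfaces are studied in \cite{CYC}. We know of no earlier result on the regularity of these densities in general dimension.

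Our strategy is to take the Fourier transform of the Kac--Rice weight on the space of symmetric matrices. Its values at invertible matrices are classical: they are a case of the functional equation of Shintani \cite{Shintani}; see also Satake and Faraut \cite{SF}. Their vanishing on an open cone is a lacuna, analogous to those of hyperbolic equations \cite{ABG}. What is new here is the resulting description of critical values, including the sharp decay rate inside the lacuna, together with the isotropic boundary results.

Section \ref{sec:pre} fixes the assumptions and notation. Sections \ref{sec:weight}--\ref{sec:zero} treat general fields, and Sections \ref{sec:formula}--\ref{sec:d4} treat isotropic fields. Two calculations are deferred to the Appendix.

\section{Preliminary}\label{sec:pre}

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussian variables with density $\phi$ and distribution function $\Phi=1-\bar\Phi$.

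\subsection{The Kac--Rice density}

We fix a point $x$ and omit it from the notation. Let $\mathcal S_d$ be the space of real symmetric $d\times d$ matrices, with the measure $\dd H=\prod_{i\le j}\dd H_{ij}$.

\begin{assumption}\label{ass}
The vector $(X,\nabla X,\nabla^2X)$ is centered Gaussian, and $(\nabla X,\nabla^2X)$ has a density on $\R^d\times\mathcal S_d$. In the regression
\begin{equation}\label{reg}
 X=-\tr(\Lambda\nabla^2X)-b^\top\nabla X+\sqrt{v_d}\,\xi,
\end{equation}
where $\xi$ is independent of $(\nabla X,\nabla^2X)$, the matrix $\Lambda\in\mathcal S_d$ is invertible. It has $p$ positive and $q=d-p$ negative eigenvalues.
\end{assumption}

The condition $v_d=0$ says that $X$ satisfies a second-order linear equation at $x$. A monochromatic field has $v_d=0$ and $\Lambda=I_d/\lambda$.

Let $\rho(H)$ be the density of $(\nabla X,\nabla^2X)$ at $(0,H)$, and let
\[
 T_z(H)=|\det H|\,z^{\ind H},
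\]
where $\ind$ counts negative eigenvalues. The Kac--Rice density $F_d$ is defined by
\begin{equation}\label{KR}
 \int_\R h(\nu)F_d(\nu;z)\,\dd\nu=\int_{\mathcal S_d}T_z(H)\,\E\bigl[h\bigl(-\tr(\Lambda H)+\sqrt{v_d}\,\xi\bigr)\bigr]\rho(H)\,\dd H
\end{equation}
for bounded measurable $h$. For its interpretation as an expected count per unit volume, see \cite[Chapter 11]{AT} and \cite[Section 3]{CS}. Our proofs use only \eqref{KR}. Since $\rho$ is even, $f_{m,d}(-\nu)=f_{d-m,d}(\nu)$.

\subsection{Two residual variances}

The quadratic form $Q(Y)=\Var(\tr(Y\nabla^2X)\mid\nabla X)$ is positive definite on $\mathcal S_d$. By \eqref{reg},
\[
 v(Y):=\Var\bigl(X+\tr(Y\nabla^2X)\mid\nabla X\bigr)=v_d+Q(Y-\Lambda).
\]
Thus $v_d=\min v$. We also put
\[
 v_{d-1}=\min\{v(Y):\det Y=0\}>v_d .
\]
This is the least conditional variance of $X$ given $\nabla X$ and the restriction of $\nabla^2X$ to a hyperplane.

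\subsection{Isotropic fields}

We recall the notation of \cite{KMI}. Let $\E[X(x)X(y)]=C(\|x-y\|^2/2)$ with $C(0)=1$, and put
\[
 \gamma=-C'(0)>0,\qquad \sigma=\frac{C''(0)-C'(0)^2}{2C''(0)}\in\Bigl[-\frac1d,\frac12\Bigr),\qquad \kappa=\sqrt{\frac{1-2\sigma}2}.
\]
Then $\nabla^2X=\sqrt{2C''(0)}\,(B-\kappa XI_d)$, where $X$, $\nabla X$ and $B$ are independent and
$\E[B_{ij}B_{kl}]=\frac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\sigma\delta_{ij}\delta_{kl}$. Consequently
\begin{equation}\label{FG}
 F_d(\nu;z)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}\kappa^{-d}\phi(\nu)\,G_d(\kappa\nu;z;\sigma),
\end{equation}
where $G_d(c;z;\sigma)=\E[T_z(B-cI_d)]=\sum_mg_{m,d}(c;\sigma)z^m$. This function is continuous in $\sigma\ge-1/d$. At $\sigma=0$, $B$ belongs to the Gaussian orthogonal ensemble (GOE), and its ordered eigenvalues have the density
\begin{equation}\label{GOE}
 \frac1{c_d}\prod_{i<j}(\lambda_j-\lambda_i)\prod_ie^{-\lambda_i^2/2},\qquad c_d=2^{d/2}\prod_{i=1}^d\Gamma(i/2).
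\end{equation}
The Weierstrass transform $W_th(c)=\E[h(c+\sqrt t\,\xi)]$, $t\ge0$, maps $G_d(\cdot;z;\sigma)$ to $G_d(\cdot;z;\sigma+t)$. The main theorem of \cite{KMI} states that
\begin{equation}\label{inv}
 G_d(c;z;\sigma)=\int_\R G_d(c+\sqrt\sigma\,\xi;z;0)\,\phi(\xi)\,\dd\xi\qquad(-1/d<\sigma<1/2),
\end{equation}
where $\sqrt\sigma$ is imaginary for $\sigma<0$.

By orthogonal invariance, the regression of $X$ on a $j\times j$ principal block of $B-\kappa XI_d$ is a multiple of the trace of that block. This trace has variance $j+j^2/2$, and its covariance with $X$ is $-j\kappa$. Hence Assumption \ref{ass} holds with $\Lambda$ a positive multiple of $I_d$, and
\begin{equation}\label{vj}
 v_j=\frac{2(1+j\sigma)}{j+2}\qquad(j=d-1,\,d).
\end{equation}

\subsection{Euler characteristics of Grassmannians}

Define
\[
 s_j(z)=\prod_{i=0}^{j-1}\bigl(1+(-1)^iz\bigr)=(1+z)^{\lceil j/2\rceil}(1-z)^{\lfloor j/2\rfloor}.
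\]
Counting Schubert cells shows that $\chi_{m,d}=\chi(\mathrm{Gr}_m(\R^d))$ is the Gaussian binomial coefficient evaluated at $-1$. The Gaussian binomial theorem then gives
\begin{equation}\label{chi}
 s_d(z)=\sum_{m=0}^d(-1)^{\lfloor m/2\rfloor}\chi_{m,d}\,z^m,\qquad
 \chi_{m,d}=\begin{cases}0&(d\text{ even},\ m\text{ odd}),\\[1mm]
 \binom{\lfloor d/2\rfloor}{\lfloor m/2\rfloor}&(\text{otherwise}).\end{cases}
\end{equation}
The letter $u$ will denote a real linear functional on polynomials in $z$ of degree at most $d$, extended complex linearly. For example, $u(F_d)=\sum_mu(z^m)f_{m,d}$.

\section{Main results}

We use the constants
\[
 \alpha=\frac{d+3}2,\qquad N=d\alpha=d+\dim\mathcal S_d,\qquad
 \Gamma_d(\alpha)=\prod_{r=1}^d\pi^{(r-1)/2}\,\Gamma\Bigl(\alpha-\frac{r-1}2\Bigr).
\]

\subsection{Fourier transform of the Kac--Rice weight}\label{sec:weight}

Let $\widehat T_z(Y)=\int T_z(H)e^{-\ii\tr(YH)}\dd H$, understood as a tempered distribution. We write $t_\pm^{-\alpha}$ for the usual homogeneous distributions on $\R$ \cite[Section 3.2]{Hormander}. Part (i) below is a case of the functional equation of \cite{Shintani,SF}. We include a proof because it also gives the local statement (ii).

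\begin{lemma}\label{lem:weight}
{\rm(i)} On the open set of matrices with $p$ positive and $q=d-p$ negative eigenvalues,
\[
 \widehat T_z(Y)=\Gamma_d(\alpha)\,e^{-\ii\pi\alpha(p-q)/2}\,s_p(z)s_q(z)\,|\det Y|^{-\alpha}.
\]
{\rm(ii)} Let $d$ be even. Near a positive semidefinite matrix of rank $d-1$, $\widehat T_z$ is a linear combination of $(\det Y)_+^{-\alpha}$ and $(\det Y)_-^{-\alpha}$, with coefficients independent of $Y$.
\end{lemma}

\begin{proof}
For $1\le r\le d$, put $s=\alpha-(r+1)/2=1+(d-r)/2$ and $T^{(r)}_z(H)=|\det H|^sz^{\ind H}$ on $\mathcal S_r$. Then $T^{(d)}_z=T_z$. Write
\[
 H=\begin{pmatrix}h&a^\top\\a&H'\end{pmatrix},\qquad
 Y=\begin{pmatrix}y&w^\top\\w&Y'\end{pmatrix},\qquad t=h-a^\top H'^{-1}a,
\]
with $H'$ invertible. We have $\det H=t\det H'$, $\ind H=\1\{t<0\}+\ind H'$, and
\[
 \tr(YH)=yt+y\,a^\top H'^{-1}a+2w^\top a+\tr(Y'H').
\]
Fix $H'$ and let $\epsilon=\sgn y$. On $\{y\ne0\}$, the Fourier transform in $(h,a)$ is computed from the two oscillatory integrals
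\begin{align*}
 \int|t|^sz^{\1\{t<0\}}e^{-\ii yt}\dd t
 &=\Gamma(s+1)|y|^{-s-1}e^{-\ii\pi\epsilon(s+1)/2}\bigl(1+\ii^{\epsilon(d-r)}z\bigr),\\
 \int e^{-\ii ya^\top H'^{-1}a-2\ii w^\top a}\dd a
 &=\Bigl(\frac{\pi}{|y|}\Bigr)^{\frac{r-1}2}|\det H'|^{\frac12}\,e^{-\ii\pi\epsilon(r-1)/4}\,\ii^{\epsilon\ind H'}e^{\ii w^\top H'w/y}.
\end{align*}
Now pair with a test function compactly supported in $\{y\ne0\}$. Its transform in $Y'$ decreases rapidly in $H'$, so Fubini's theorem applies to the remaining integrals. With $\widehat T^{(0)}=1$, we obtain on $\{y\ne0\}$
\begin{equation}\label{rec}
 \widehat T^{(r)}_z(Y)=\pi^{\frac{r-1}2}\Gamma\Bigl(\alpha-\frac{r-1}2\Bigr)\frac{e^{-\ii\pi\epsilon\alpha/2}}{|y|^{\alpha}}\bigl(1+\ii^{\epsilon(d-r)}z\bigr)\,
 \widehat T^{(r-1)}_{\ii^\epsilon z}\Bigl(Y'-\frac{ww^\top}y\Bigr).
\end{equation}

By orthogonal invariance, it suffices to work near a diagonal matrix whose nonzero entries come first. Iterate \eqref{rec}. After $p'$ positive and $q'$ negative pivots $y$, we have $d-r=p'+q'$, and $z$ has been replaced by $\ii^{p'-q'}z$. The next linear factor is therefore $1+(-1)^{p'}z$ for a positive pivot and $1+(-1)^{q'}z$ for a negative one. The product of all $d$ pivots is $\det Y$. This proves (i).

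For (ii), stop after $d-1$ steps, and let $\delta>0$ be the leading minor of order $d-1$. Then $\widehat T_z$ equals $\delta^{-\alpha}$ times a distribution in the single variable $\det Y/\delta$, homogeneous of degree $-\alpha$. Since $\alpha$ is not an integer, that distribution is a combination of $t_+^{-\alpha}$ and $t_-^{-\alpha}$. The powers of $\delta$ cancel.
\end{proof}

\subsection{Characteristic function of the height}

Put
\[
 \Psi(k;z)=\int_\R e^{\ii k\nu}F_d(\nu;z)\,\dd\nu=\sum_m\Psi_m(k)z^m,\qquad
 \Theta=\rho(0)\,\Gamma_d(\alpha)\,|\det\Lambda|^{-\alpha}>0.
\]

\begin{theorem}\label{thm:fourier}
Under Assumption \ref{ass}, the following hold as $k\to+\infty$.

{\rm(i)} Coefficientwise in $z$,
\[
 \Psi(k;z)=\Theta\,e^{-\ii\pi\alpha(p-q)/2}\,k^{-N}e^{-v_dk^2/2}\bigl(s_p(z)s_q(z)+O(k^{-2})\bigr).
\]

{\rm(ii)} If $u(s_ps_q)=0$, then $u(\Psi)=O(e^{-(v_{d-1}-\varepsilon)k^2/2})$ for every $\varepsilon>0$.

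{\rm(iii)} If $\Lambda$ is positive definite, then
\[
 -\frac2{k^2}\log|\Psi_m(k)|\longrightarrow
 \begin{cases}v_{d-1}&(d\text{ even},\ m\text{ odd}),\\ v_d&(\text{otherwise}).\end{cases}
\]
\end{theorem}

\begin{proof}
By \eqref{KR}, $\Psi(k;z)=e^{-v_dk^2/2}\int T_z(H)e^{-\ii k\tr(\Lambda H)}\rho(H)\,\dd H$. The function $e^{-\ii k\tr(\Lambda H)}\rho(H)$ is the Fourier transform of $\omega e^{-Q(Y-k\Lambda)/2}$, where $\omega=\rho(0)/\int e^{-Q(Y)/2}\dd Y$. Since $\widehat T_z$ is homogeneous of degree $-N$, replacing $Y$ by $kY$ gives
\begin{equation}\label{laplace}
 \Psi(k;z)=\omega\,k^{-d}\bigl\langle\widehat T_z,\,e^{-k^2v/2}\bigr\rangle\qquad(k>0).
\end{equation}
We will use the following bound. If $U$ is a tempered distribution and $v\ge v_*$ on its support, then
\begin{equation}\label{local}
 \langle U,e^{-k^2v/2}\rangle=O\bigl(e^{-(v_*-\varepsilon)k^2/2}\bigr)\qquad\text{for every }\varepsilon>0.
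\end{equation}
To see this, multiply $e^{-k^2v/2}$ by a smooth function of $v$ that equals $1$ for $v\ge v_*-\varepsilon/4$ and $0$ for $v\le v_*-\varepsilon/2$. The pairing is unchanged, and every Schwartz seminorm of the product obeys the stated bound.

(i) Split $\widehat T_z$ by a smooth cutoff supported near $\Lambda$ and equal to $1$ in a neighborhood of $\Lambda$. By \eqref{local}, the part away from $\Lambda$ is exponentially smaller than $e^{-v_dk^2/2}$. Near $\Lambda$ the distribution is a smooth function, and Laplace's method in \eqref{laplace} gives
$\rho(0)k^{-N}e^{-v_dk^2/2}(\widehat T_z(\Lambda)+O(k^{-2}))$. Now apply Lemma \ref{lem:weight}(i).

(ii) The open ellipsoid $\mathcal E=\{v<v_{d-1}\}$ contains $\Lambda$ and no singular matrix. All its points therefore have signature $(p,q)$, and $u(\widehat T_z)$ vanishes on $\mathcal E$. Apply \eqref{local}.

(iii) If $\chi_{m,d}\ne0$, the claim follows from (i) and \eqref{chi}. Let $d$ be even and $m$ odd, and let $U$ be the coefficient of $z^m$ in $\widehat T_z$. It vanishes on the positive definite cone, which contains $\mathcal E$. Hence its support meets $\overline{\mathcal E}$ only within the nonempty compact set
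\[
 Z=\{Y:\det Y=0,\ v(Y)=v_{d-1}\}.
\]
Let $Y_0\in Z$. It is positive semidefinite. For each nonzero $e\in\ker Y_0$, the linear form $Y\mapsto e^\top Ye$ is positive on $\mathcal E$ and vanishes at $Y_0$. An ellipsoid has only one supporting hyperplane at a boundary point. Thus $Y_0$ has rank $d-1$, and at $Y_0$ the differential of $v$ is a positive multiple of that of $t=-\det Y$.

By Lemma \ref{lem:weight}, $U=b_m\,t_+^{-\alpha}$ near $Z$. The constant $b_m$ is the same at all points of $Z$, since it is determined by Lemma \ref{lem:weight}(i) for the signature $(d-1,1)$. It is nonzero, because the odd part of $s_{d-1}s_1$ is $2z(1-z^2)^{d/2-1}$.

Cover $Z$ by finitely many coordinate boxes $(t,y)$ on which $\partial_tv>0$ and $U=b_mt_+^{-\alpha}$. Choose smooth $\zeta_i\ge0$ supported in these boxes, with $\sum\zeta_i=1$ near $Z$. By \eqref{local}, the contribution of $(1-\sum\zeta_i)U$ is exponentially smaller than $e^{-v_{d-1}k^2/2}$. In each box, let $J>0$ be the Jacobian. Substitute $v(t,y)-v(0,y)$ for $t$ and apply Watson's lemma. Uniformly in $y$,
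\[
 \bigl\langle t_+^{-\alpha},\zeta_iJe^{-k^2v/2}\bigr\rangle_t
 =\Gamma(1-\alpha)\,k^{2\alpha-2}e^{-k^2v(0,y)/2}
 \Bigl(\zeta_iJ\,(\partial_tv/2)^{\alpha-1}\big|_{t=0}+O(k^{-2})\Bigr).
\]
After integration in $y$ and summation over $i$, the boxes contribute
\[
 b_m\Gamma(1-\alpha)\,k^{2\alpha-2}\int e^{-k^2v/2}\bigl(w+O(k^{-2})\bigr)\,\dd S.
\]
The integral is over a compact neighborhood of $Z$ in the smooth part of $\{\det Y=0\}$, and $w\ge0$ is continuous and positive on $Z$. On this neighborhood, $v$ attains its minimum $v_{d-1}$ exactly on $Z$. The integral is therefore positive for large $k$ and equals $e^{-(v_{d-1}+o(1))k^2/2}$. This proves (iii).
\end{proof}

\subsection{The singularity at level zero}\label{sec:zero}

By Theorem \ref{thm:fourier}(i), each $\Psi_m$ is integrable. We always take the continuous version of $f_{m,d}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds with $v_d=0$. Then
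\begin{equation}\label{main}
 F_d(\nu;z)=s_p(z)s_q(z)\,f_{0,d}(\nu)+\sum_{m=1}^dR_m(\nu)z^m,
\end{equation}
where $R_1,\dots,R_d$ are entire. The density $f_{0,d}$ is of class $C^{N-2}$ on $\R$ and real analytic on $\R\setminus\{0\}$. Up to a function continuous on $\R$, its derivative of order $N-1$ equals
\begin{equation}\label{jump}
 (-1)^{N-1+\lfloor q(d+3)/2\rfloor}\,\Theta\times
 \begin{cases}\1\{\nu<0\}&(pq\text{ even}),\\ \pi^{-1}\log(1/|\nu|)&(pq\text{ odd}).\end{cases}
\end{equation}
In particular, if $\Lambda$ is positive definite, then \eqref{headline} holds. In that case $f_{m,d}$ is entire when $d$ is even and $m$ is odd, and otherwise it belongs to $C^{N-2}\setminus C^{N-1}$.
\end{theorem}

\begin{proof}
Define $R_m$ by \eqref{main}. Since $s_p(0)s_q(0)=1$, we have $R_m=u(F_d)$ for a functional with $u(s_ps_q)=0$. Here $v_{d-1}>0$. By Theorem \ref{thm:fourier}(ii) and the relation $\Psi_m(-k)=\overline{\Psi_m(k)}$, the Fourier transform of $R_m$ is $O(e^{-\delta k^2})$ on $\R$ for some $\delta>0$. Hence $R_m$ is entire.

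By \eqref{KR} and scaling, for $\nu\ne0$,
\[
 f_{0,d}(\nu)=|\nu|^{N-1}\int_{H>0,\ \tr(\Lambda H)=-\sgn\nu}\det H\;\rho(\nu H)\,\dd S(H),
\]
where $\dd S$ is a fixed multiple of surface measure. As $\rho$ is a centered Gaussian function, the integral extends holomorphically from each half-line to the sector $\operatorname{Re}\nu^2>0$ containing it.

Theorem \ref{thm:fourier}(i) can be written as
\[
 \Psi_0(k)=\Theta\,(\ii k)^{-N}(\ii\sgn k)^{q(d+3)}\bigl(1+O(k^{-2})\bigr)\qquad(k\to\pm\infty),
\]
so $f_{0,d}\in C^{N-2}$. Its distributional derivative of order $N-1$ has the transform $(-\ii k)^{N-1}\Psi_0(k)$. Multiply $\1\{\nu<0\}$ and $\pi^{-1}\log(1/|\nu|)$ by a smooth cutoff equal to $1$ near zero. Their transforms at infinity are then $(\ii k)^{-1}$ and $|k|^{-1}$, up to rapidly decreasing terms. Since $q(d+3)\equiv pq\pmod2$, subtracting the cutoff version of \eqref{jump} leaves an integrable transform, and hence a continuous function. The last assertions follow from \eqref{chi}.
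\end{proof}

\begin{remark}\label{rem:reflect}
Let $v_d=0$ and $\Lambda>0$. The polynomial $s_d$ has a zero of order $\lfloor d/2\rfloor$ at $z=1$. Hence $\sum_mm^rf_{m,d}$ is entire for $0\le r<\lfloor d/2\rfloor$, and is not smooth for $r=\lfloor d/2\rfloor$. In particular, the density of all critical values is entire for $d\ge2$.

Moreover, $f_{0,d}$ vanishes on $(0,\infty)$, so $R_m$ is the analytic continuation of $f_{m,d}$ from positive heights. The symmetry $f_{m,d}(-\nu)=f_{d-m,d}(\nu)$ gives
\[
 f_{d-m,d}(\nu)=R_m(-\nu)+(-1)^{\lfloor m/2\rfloor}\chi_{m,d}\,f_{d,d}(\nu)\qquad(\nu>0).
\]
When $4$ divides $d$, take $m=d/2$. On $(0,\infty)$, the density of maxima is then a universal multiple of the odd part of $R_{d/2}$. Thus the saddles of middle index determine the height density of the maxima, whatever the anisotropy.
\end{remark}

\begin{remark}
In local coordinates, a Gaussian eigenfunction with $\Delta_gX=-\lambda X$ on a Riemannian manifold has $v_d=0$ and $\Lambda=g^{-1}/\lambda$. The bounds on the transforms of the $R_m$ are locally uniform in the covariance. Hence \eqref{headline} can be integrated over any compact set on which the covariance is continuous and Assumption \ref{ass} holds. This covers random spherical harmonics of each degree at least $2$ on $S^d$.

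For a solution of the Klein--Gordon equation in $1+3$ dimensions satisfying Assumption \ref{ass}, we have $s_1s_3=1+2z-2z^3-z^4$. The density of index $2$ is entire, and the other four have a logarithmic singularity in the thirteenth derivative.
\end{remark}

\subsection{The isotropic monochromatic field}\label{sec:formula}

We now compute the densities at $\sigma=-1/d$. Put $n_i=\lfloor(d-i)/2\rfloor$ and
\[
 A_1=z\Phi(c)+(-1)^d\bar\Phi(c),\qquad A_2=z^2\Phi(\sqrt2c)+\bar\Phi(\sqrt2c).
\]

\begin{lemma}\label{lem:goe}
{\rm(i)} There are real polynomials $P_0,\dots,P_d$, given by one pfaffian in Appendix \ref{app:pf}, such that
\begin{equation}\label{goe}
 G_d(c;z;0)=\sum_{i=0}^dP_i(c)\,s_i(z)\,e^{-ic^2/2}A_1^{\,d-i-2n_i}A_2^{\,n_i}.
\end{equation}
{\rm(ii)} If $d$ is even and $m$ is odd, then $g_{m,d}(\cdot;0)$ is the convolution of the $\mathcal N(0,1/(d-1))$ density with a finite positive measure $\mu_m$.
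\end{lemma}

For the largest GOE eigenvalue, the basis in (i) goes back to Eckert; see \cite[Eq.\ (1.8)]{FKS}. The integral behind (ii) reflects the relation of Forrester and Rains \cite{FR} between the orthogonal and symplectic ensembles. Both parts are proved in Appendix \ref{app:pf}.

For $0\le b_0<b_1<\dots<b_l$, define
\[
 J_{b_0,\dots,b_l}(c)=e^{-b_0c^2/2}\,
 \Pr\Bigl(c<\frac{\xi_1}{\sqrt{b_1-b_0}}<\dots<\frac{\xi_l}{\sqrt{b_l-b_{l-1}}}\Bigr),
\]
where the probability is $1$ for $l=0$. These are orthoscheme probabilities in the sense of \cite{MHK}. For $l\ge1$ they satisfy
\begin{equation}\label{Jode}
 (\partial_c+b_0c)\,J_{b_0,\dots,b_l}=-\sqrt{\frac{b_1-b_0}{2\pi}}\;J_{b_1,\dots,b_l}.
\end{equation}

\begin{lemma}\label{lem:chain}
For $t\ge0$ and $b_i'=b_i/(1+tb_i)$, we have
$W_tJ_{b_0,\dots,b_l}=(1+tb_0)^{-1/2}J_{b_0',\dots,b_l'}$.
\end{lemma}

The proof is in Appendix \ref{app:chain}. A recursion of this type for the extreme deviate of a normal sample is due to McKay \cite{McKay}.

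A \emph{path} from $i$ to $j$ is a sequence of integers $i=i_0<\dots<i_l=j$, $l\ge0$, in which each step is either $r\to r+2$, or $r\to r+1$ with $d-r$ odd. A path has at most one step of the second kind. For $0\le j\le d$ and $1+j\sigma>0$, put $b(r)=r/(1+r\sigma)$ and
\begin{equation}\label{K}
\begin{aligned}
 L_{ij}(c;\sigma)&=\sum_{\text{paths from $i$ to $j$}}J_{b(i_0),\dots,b(i_l)}(c),\\
 K_j(c;\sigma)&=\sum_{i=0}^j\frac{(-1)^{d(j-i)}\,n_i!}{n_j!\,\sqrt{1+i\sigma}}\;P_i(c+\sigma\partial_c)\,L_{ij}(c;\sigma).
\end{aligned}
\end{equation}
All derivatives in \eqref{K} can be eliminated by \eqref{Jode}.

\begin{theorem}\label{thm:formula}
For every $d\ge1$ and $c>0$,
\begin{equation}\label{boundary}
 G_d(c;z;-1/d)=\sum_{j=0}^{d-1}z^{d-j}s_j(z)\,K_j(c;-1/d).
\end{equation}
The normal probabilities on the right have dimension at most $\lfloor(d-1)/2\rfloor$. Negative $c$ is covered by $g_{m,d}(-c;\sigma)=g_{d-m,d}(c;\sigma)$.
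\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{interior}
 G_d(c;z;\sigma)=\sum_{j=0}^dz^{d-j}s_j(z)\,K_j(c;\sigma)\qquad(\sigma>-1/d,\ c\in\R).
\end{equation}
Write $j-i=2l+r$ with $r\in\{0,1\}$. If $r=1$ and $d-i$ is even, there is no path. Otherwise, sorting independent variables that all exceed $c$ gives
\begin{equation}\label{L0}
 L_{ij}(c;0)=e^{-ic^2/2}\,\bar\Phi(c)^r\,\bar\Phi(\sqrt2c)^l/l!.
\end{equation}
In \eqref{goe}, expand $A_2=z^2+(1-z^2)\bar\Phi(\sqrt2c)$ and $A_1=z+((-1)^d-z)\bar\Phi(c)$. We have $(1-z^2)s_i=s_{i+2}$, and $((-1)^d-z)s_i=(-1)^ds_{i+1}$ when $d-i$ is odd. Since $n_j=n_i-l$ in every term, this yields \eqref{interior} at $\sigma=0$.

Gaussian integration by parts gives $W_t(c+\sigma\partial_c)=(c+(\sigma+t)\partial_c)W_t$. Together with Lemma \ref{lem:chain}, this shows that $W_tK_j(\cdot;\sigma)=K_j(\cdot;\sigma+t)$. Hence \eqref{interior} holds for $\sigma>0$. For $\sigma<0$, its two sides have the same image under $W_{-\sigma}$. They are equal because $W_{-\sigma}$ is injective on continuous functions of polynomial growth.

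Now fix $c>0$ and let $\sigma\downarrow-1/d$. Then $b(d)\to\infty$, while $b(0),\dots,b(d-1)$ converge. The terms with $j<d$ converge to those in \eqref{boundary}. By \eqref{Jode}, $K_d$ is a finite sum of functions $J$ with last subscript $b(d)$, whose coefficients are bounded by powers of $b(d)$. Each such $J$ is at most $e^{-(b(d)-b(d-1))c^2/2}$. Thus $K_d\to0$.

Finally, a path ending at $j$ has at most $\lceil j/2\rceil$ steps if $d$ is odd, and at most $\lfloor j/2\rfloor$ steps if $d$ is even.
\end{proof}

\subsection{The range of the inverse Weierstrass transform}

The polynomials $z^{d-j}s_j(z)$, $0\le j\le d$, have distinct orders at $z=0$, so they form a basis. For $u\ne0$ we define
\[
 j(u)=\max\{j:u(z^{d-j}s_j)\ne0\},\qquad\text{and we put}\quad \beta_j=(d-j)(j+1)-\frac{j(j+3)}2 .
\]
Evaluation at $z=-1$ has $j(u)=0$, and evaluation at $z=1$ has $j(u)=1$. The coefficient of $z^m$ has $j(u)=d$, except that $j(u)=d-1$ when $d$ is even and $m$ is odd.

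\begin{theorem}\label{thm:range}
Let $c\in\R$ and $\sigma<0$.

{\rm(i)} Let $u\ne0$ and $j=j(u)$. The integral $\int_\R u\bigl(G_d(c+\sqrt\sigma\,\xi;\cdot\,;0)\bigr)\phi(\xi)\,\dd\xi$ converges absolutely if and only if $1+j\sigma>0$, or $1+j\sigma=0$ and $\beta_j\le-2$.

{\rm(ii)} Formula \eqref{inv} holds at $\sigma=-1/d$, with an absolutely convergent integral.

{\rm(iii)} If $d$ is even and $m$ is odd, the integral for the coefficient of $z^m$ is positive for all $\sigma\in(-1/(d-1),0)$. For every other pair $(d,m)$, it is not absolutely convergent for any $\sigma<-1/d$.
\end{theorem}

\begin{proof}
The asymptotic series of $\bar\Phi(w)$ is valid uniformly in $|\arg w|\le2\pi/3$. By \eqref{K} and \eqref{L0}, $e^{jw^2/2}K_j(w;0)$ has an asymptotic expansion in decreasing integer powers of $w$ in that sector. We find its first term on the positive axis. By \eqref{interior}, $g_{d-j,d}(w;0)$ equals $K_j(w;0)$ plus a combination of the $K_i(w;0)$ with $i>j$, which carry smaller exponential factors.

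In the integral for $g_{d-j,d}(w;0)$ against \eqref{GOE}, exactly $j$ eigenvalues exceed $w$. Write them as $w+t_i/w$, $t_i>0$. Their differentials, determinant factors and mutual differences contribute $w^{-2j-j(j-1)/2}$. The other determinant factors and the differences between the two groups contribute $w^{(d-j)(j+1)}$. After these powers and $e^{-jw^2/2}$ are removed, the integrand for $w\ge1$ is bounded by a fixed polynomial times $e^{-\sum t_i}$ times the Gaussian weight of the other eigenvalues. Dominated convergence gives a positive limit $C_j$. Therefore
\[
 K_j(w;0)\sim C_j\,w^{\beta_j}e^{-jw^2/2}\qquad(w\to\infty,\ |\arg w|\le2\pi/3).
\]
On a vertical line, the term with the largest $j$ dominates. The integrand in (i) thus has modulus asymptotic to a positive multiple of $|\xi|^{\beta_j}e^{-(1+j\sigma)\xi^2/2}$ as $\xi\to\pm\infty$. This proves (i).

Since $\beta_d=-N\le-2$, the function $|G_d(c+\ii y;z;0)|e^{-dy^2/2}$ is integrable in $y$. Substitute $y=\sqrt{-\sigma}\,\xi$ in \eqref{inv} and let $\sigma\downarrow-1/d$. Dominated convergence proves (ii).

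For $d$ even and $m$ odd, Lemma \ref{lem:goe}(ii) and Fubini's theorem identify the integral with the convolution of $\mu_m$ and the $\mathcal N(0,\sigma+1/(d-1))$ density. The rest of (iii) follows from (i).
\end{proof}

\begin{corollary}\label{cor:component}
Let $X$ be isotropic with unit variance and $\sigma\in[-1/d,1/2)$, and let $X_m^*$ have density proportional to $f_{m,d}$. The largest $v\ge0$ for which $X_m^*$ is distributed as $\sqrt v\,\xi$ plus an independent random variable is
\[
 \frac{2(1+j\sigma)}{j+2},\qquad j=\begin{cases}d-1&(d\text{ even},\ m\text{ odd}),\\ d&(\text{otherwise}).\end{cases}
\]
\end{corollary}

\begin{proof}
Such a decomposition forces $|\Psi_m(k)|\le\Psi_m(0)e^{-vk^2/2}$, so $v\le v_j$ by Theorem \ref{thm:fourier}(iii). By \eqref{vj}, $v_j$ is the stated value. If $v_j=0$, there is nothing more to prove. Otherwise $g_{m,d}(\cdot;\sigma)$ is the convolution of the $\mathcal N(0,\sigma+1/j)$ density with a positive measure. This measure is $g_{m,d}(c;-1/d)\,\dd c$ if $j=d$, and $\mu_m$ if $j=d-1$. By \eqref{FG}, $f_{m,d}$ is then a positive mixture of normal densities with the common variance $(1+\kappa^2/(\sigma+1/j))^{-1}=v_j$.
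\end{proof}

\subsection{The monochromatic densities for $d=4$}\label{sec:d4}

The pfaffian of Appendix \ref{app:pf} gives
\[
 P_0=c^4-3c^2+\tfrac34,\quad P_1=\frac{4c^4+12c^2+3}{4\sqrt2},\quad
 P_2=\frac{13c-6c^3}{4\sqrt\pi},\quad P_3=-\frac{2c^3+5c}{4\sqrt{2\pi}},
\]
in agreement with \cite[Eq.\ (28)]{AD}. At $\sigma=-1/4$ we have $c=\sqrt3\,\nu/2$. For $\nu>0$, Theorem \ref{thm:formula} reads
\[
 F_4(\nu;z)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^2\phi(\nu)\Bigl[h_3z+(h_2+h_3)z^2+(h_1-h_3)z^3+(h_0+h_1-h_2-h_3)z^4\Bigr],
\]
where
\begin{align*}
 h_0&=\nu^4-6\nu^2+3,\qquad h_1=\frac8{81\sqrt6}\,(64\nu^4+48\nu^2+3)\,e^{-\nu^2/2},\\
 h_2&=2h_0\,\bar\Phi(\sqrt3\,\nu)+h_1\,\bar\Phi(\sqrt2\,\nu)+\frac{2(805\nu-209\nu^3)}{81\sqrt{6\pi}}\,e^{-3\nu^2/2},\\
 h_3&=h_1\,\bar\Phi(2\sqrt2\,\nu)-\frac{16(8\nu^3+5\nu)}{81\sqrt{6\pi}}\,e^{-9\nu^2/2}.
\end{align*}
Since $h_3(-\nu)=h_1(\nu)-h_3(\nu)$, the expressions for the indices $1$ and $3$ are valid on the whole line, as Theorem \ref{thm:main} requires. The coefficient of $z^4$ is minus the odd part of the coefficient of $z^2$, as in Remark \ref{rem:reflect}.

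\appendix
\section{}

\subsection{Proof of Lemma \ref{lem:goe}}\label{app:pf}

Let $\eta(t)=\1\{t>c\}-z\1\{t<c\}$ and $\psi_i(t)=(t-c)^{i-1}e^{-t^2/2}$. Put $\varphi_1=\psi_2$, $\varphi_2=\psi_3$, and $\varphi_i=-\psi_i'$ for $i\ge3$. Each $e^{t^2/2}\varphi_i$ is a monic polynomial of degree $i$ that vanishes at $c$. By \eqref{GOE} and de Bruijn's formula \cite{deBruijn},
\begin{equation}\label{pf}
\begin{aligned}
 c_d\,G_d(c;z;0)&=\int_{\lambda_1<\dots<\lambda_d}\det\bigl(\varphi_i(\lambda_j)\bigr)\prod_j\eta(\lambda_j)\,\dd\lambda_j\\
 &=\begin{cases}\pf(a_{ij})&(d\text{ even}),\\[1mm]
 \pf\begin{pmatrix}(a_{ij})&w\\-w^\top&0\end{pmatrix}&(d\text{ odd}).\end{cases}
\end{aligned}
\end{equation}
Here $w_i=\int\eta\varphi_i$ and $a_{ij}=\iint\sgn(t'-t)\,(\eta\varphi_i)(t)\,(\eta\varphi_j)(t')\,\dd t\,\dd t'$.

Put $E_1=(1+z)e^{-c^2/2}$, $E_2=(1-z^2)e^{-c^2}$ and $M_r=\int\eta(t)^2(t-c)^re^{-t^2}\dd t$. Integration by parts gives
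\[
 M_0=\sqrt\pi A_2,\qquad M_1=\tfrac12E_2-cM_0,\qquad M_{r+1}=\tfrac r2M_{r-1}-cM_r\quad(r\ge1).
\]
Thus each $M_r$ is a linear form in $A_2$ and $E_2$ with coefficients in $\R[c]$. Next,
\[
 -\int\sgn(t'-t)\,(\eta\psi_j')(t')\,\dd t'=2(\eta\psi_j)(t)-\1\{j=1\}\,E_1\sgn(t-c).
\]
Using also $\psi_2=-\psi_1'-c\psi_1$ and $\psi_3=-\psi_2'+\psi_1-c\psi_2$, we find
\begin{gather*}
 a_{12}=2(M_2-M_0)+\sqrt{2\pi}\,E_1\bigl(\bar\Phi(c)+z\Phi(c)\bigr),\qquad
 a_{1j}=2M_j,\quad a_{2j}=2M_{j+1}\quad(j\ge3),\\
 a_{ij}=\int\eta^2(\psi_i\psi_j'-\psi_i'\psi_j)=(j-i)M_{i+j-3}\qquad(3\le i<j).
\end{gather*}
For even $d$, the last term of $a_{12}$ is $\sqrt{2\pi}E_1A_1$, and the pfaffian has degree one in $a_{12}$. For odd $d$,
\[
 w_1=E_1+\sqrt{2\pi}\,cA_1,\qquad w_2=-\sqrt{2\pi}A_1-cw_1,\qquad w_i=0\quad(i\ge3).
\]
The border is then paired with $1$ or $2$ in every nonzero term, so $a_{12}$ does not occur. Since $E_1^rE_2^l=s_{2l+r}(z)e^{-(2l+r)c^2/2}$ for $r\in\{0,1\}$, expanding \eqref{pf} gives \eqref{goe} in both cases. Explicitly, $c_d\sum_iP_i(c)y^i$ is the pfaffian \eqref{pf} after the formal substitution $(A_1,A_2,E_1,E_2)\mapsto(1,1,y,y^2)$. This proves (i).

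For (ii), let $d=2n+2$. All entries are even in $z$ except $a_{12}$, whose odd part is $\sqrt{2\pi}\,ze^{-c^2/2}$. Its cofactor is $\pf(a_{ij})_{3\le i,j\le d}$. De Bruijn's formula for determinants with paired columns \cite{deBruijn}, applied to the columns $\psi_i(t_l)$ and $\psi_i'(t_l)$, and the confluent Vandermonde determinant give
\[
 \pf(a_{ij})_{3\le i,j\le d}=\frac1{n!}\int_{\R^n}\prod_{l<l'}(t_l-t_{l'})^4\prod_l\eta(t_l)^2(t_l-c)^4e^{-t_l^2}\,\dd t_l .
\]
Put $r_l=t_l-c$, and let $D_m\subset\R^n$ be the set where exactly $(m-1)/2$ coordinates are negative. For odd $m$,
\[
 g_{m,d}(c;0)=\frac{\sqrt{2\pi}}{c_d\,n!}\int_{D_m}\prod_{l<l'}(r_l-r_{l'})^4\prod_lr_l^4\;e^{-c^2/2-\sum_l(r_l+c)^2}\,\dd r .
\]
The exponent equals
\[
 -\frac{d-1}2\Bigl(c+\frac2{d-1}\sum_lr_l\Bigr)^2-\Bigl[\sum_lr_l^2-\frac2{d-1}\Bigl(\sum_lr_l\Bigr)^2\Bigr].
\]
The form in square brackets is positive definite because $2n<d-1$. This proves (ii). For $d=2$, the measure $\mu_1$ is a point mass. \qed

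\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

The case $l=0$ is a Gaussian integral. For $l\ge1$, use
\[
 W_t(\partial_c+b_0c)=(1+tb_0)(\partial_c+b_0'c)W_t,\qquad
 b_1'-b_0'=\frac{b_1-b_0}{(1+tb_0)(1+tb_1)}.
\]
By \eqref{Jode} and induction on $l$, the two sides of the asserted identity have the same image under $\partial_c+b_0'c$. They therefore differ by a multiple of $e^{-b_0'c^2/2}$.

Both sides are $o(e^{-b_0'c^2/2})$ as $c\to+\infty$. For the right side this is clear. For the left side, $W_tJ_{b_0,\dots,b_l}(c)/W_tJ_{b_0}(c)$ is the average of the probability factor of $J_{b_0,\dots,b_l}$ under a normal law with mean $c/(1+tb_0)$ and fixed variance, and so it tends to zero. Hence the multiple is zero. \qed

\end{document}
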